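# Optimal dataset partitions for the weighted approximation of the $K$-means error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many scalable variants of the $K$-means algorithm partition the dataset and replace each block by its weighted center of mass. Capó, Pérez and Lozano bounded the resulting error for given centroids, and proved a guarantee of order $m^{-1/d}$ for a grid of $m$ blocks in $\mathbb R^d$. In this article, we improve this rate to the optimal $m^{-2/d}$, for every dataset and all sets of centroids at once. We then determine how many blocks are needed so that assigning whole blocks to centroids increases the error of every set of $K$ centroids by a factor of at most $1+\varepsilon$. In fixed dimension, the answer is $\Theta(K\varepsilon^{-\max\{1,d/2\}})$. If the blocks must be hyperrectangles and $d\ge3$, it is $\Theta(K\varepsilon^{-(d-1)})$. Both bounds are free of logarithmic factors and independent of the number of instances. In unrestricted dimension, we show that the known bound $K^{O(1/\varepsilon^2)}$ is optimal.

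## 1 Introduction

Clustering a massive dataset usually starts by compressing it. A natural way to do so is to group the instances into blocks and keep only the size and the center of mass of each block. Lloyd's algorithm can then be run on these weighted points, and each block is assigned to a cluster as a whole. The running time is governed by the number of blocks, so one would like to know how small this number can be.

### 1.1 $K$-means problem

Let $D$ be a dataset of $n$ instances in $\mathbb R^d$, with repetitions allowed. Given a finite set of centroids $C$, let $c_x$ be the centroid closest to $x\in\mathbb R^d$, with ties broken in a fixed order. For $S\subseteq D$, we write
$$E^S(C)=\sum_{x\in S}\|x-c_x\|^2,\qquad C(S)=\{c_x:x\in S\}.$$
The **$K$-means problem** is to minimize $E^D(C)$ subject to $|C|\le K$. We denote the minimum by $OPT$.

Let $\mathcal P$ be a partition of $D$ into **blocks** $P$, with centers of mass $\overline P$. Its **weighted error** is $E^{\mathcal P}(C)=\sum_{P}|P|\,\|\overline P-c_{\overline P}\|^2$. We also define its **variance** and its **misassignment error**:
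$$V_{\mathcal P}=\sum_{P}\sum_{x\in P}\|x-\overline P\|^2,\qquad G_{\mathcal P}(C)=\sum_P\Big(\min_{c\in C}\sum_{x\in P}\|x-c\|^2-E^P(C)\Big).$$
Both are nonnegative, and neither increases when $\mathcal P$ is replaced by a thinner partition, that is, by a refinement. The minimum above is attained at $c_{\overline P}$, and
$$E^{\mathcal P}(C)+V_{\mathcal P}=E^D(C)+G_{\mathcal P}(C).\tag{1}$$
Both sides of (1) equal the cost of sending each block to the centroid closest to its center of mass. As $V_{\mathcal P}$ does not depend on $C$, it has no effect on the weighted Lloyd's algorithm.

We call $\mathcal P$ a **box partition** if it is induced by a division of the smallest bounding box of $D$ into axis-parallel hyperrectangles.

### 1.2 Weighted approximations

Small weighted summaries of $D$ are mainly obtained in two ways.

- **By sampling.** There are coresets of size $\tilde O(Kd\varepsilon^{-2})$ [9] and $\tilde O(\min\{K^{3/2}\varepsilon^{-2},K\varepsilon^{-4}\})$ [10]. See [11] for lower bounds in high dimension and [12] for small dimensions. These summaries do not consist of centers of mass of blocks.

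- **By merging instances.** For fixed $d$, the exponential grids of Har-Peled and Mazumdar [3] use $O(K\varepsilon^{-d}\log n)$ cells. Har-Peled and Kushal [4] removed the dependence on $n$, with size $O(K^3\varepsilon^{-d-1})$. Fiedler and Gritzmann [5] improved this to $O(K^2\varepsilon^{-d-1})$, allowing an additive offset. Uniform tilings of data lying on a grid are analyzed in [6], where the study of nonuniform tilings into boxes is proposed. In any dimension, Barger and Feldman [8], following [7], showed that $K^{O(1/\varepsilon^2)}$ centers of mass suffice, again with an offset.

The Recursive Partition based and the Boundary Weighted $K$-means algorithms of Capó, Pérez and Lozano [2, 1] belong to the second family. For a box partition, Theorem 2 of [1] states that
$$|E^D(C)-E^{\mathcal P}(C)|\le\sum_B\Big(2|P|\,\epsilon_{C,D}(B)\,\big(2l_B+\|\overline P-c_{\overline P}\|\big)+\frac{|P|-1}{2}\,l_B^2\Big).\tag{2}$$
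Here $P$ is the set of instances in the box $B$, $l_B$ is its diagonal, and $\epsilon_{C,D}(B)\in[0,2l_B]$ measures whether $B$ may cross a cluster boundary. The two terms bound $G_{\mathcal P}(C)$ and $V_{\mathcal P}$, respectively. Let $l$ be the diagonal of the bounding box of $D$. For a uniform grid of $m$ blocks and centroids inside this box, the guarantee obtained in [1] is $O(m^{-1/d})\,nl^2$.

### 1.3 Motivation and contribution

These estimates leave three problems open.

- **Problem 1.** *The rate is of first order.* The variance term in (2) is quadratic in $l_B$, but a boundary block is quadratic only after multiplying $\epsilon_{C,D}(B)\approx l_B$ by the fraction of instances near the boundary. That fraction need not be small.
- **Problem 2.** *The bound depends on the centroids and on the scale.* A partition with a small boundary for one $C$ may be poor for the next, and $nl^2$ may be far larger than $OPT$.
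- **Problem 3.** *The best possible size is unknown*, in both small and large dimension.

To address them, we relax the notion of well assigned blocks of [1] and require it for all sets of centroids.

**Definition 1.** A partition $\mathcal P$ of $D$ is **$(K,\varepsilon)$-well assigned** if $G_{\mathcal P}(C)\le\varepsilon E^D(C)$ whenever $|C|\le K$. By (1), this means that
$$E^D(C)\le E^{\mathcal P}(C)+V_{\mathcal P}\le(1+\varepsilon)E^D(C).$$
We let $M(K,d,\varepsilon)$ be the least $m$ such that every dataset in $\mathbb R^d$ has such a partition with at most $m$ blocks. We define $M_\square(K,d,\varepsilon)$ in the same way for box partitions.

Our main results follow. Constants in $O_d$ and $\Theta_d$ depend only on $d$.

**Theorem 1.** *For all $d\ge1$, $K\ge2$ and $0<\varepsilon<1$,*
$$M(K,d,\varepsilon)=\Theta_d\big(K\varepsilon^{-\max\{1,d/2\}}\big).$$

**Theorem 2.** *For all $d\ge3$, $K\ge2$ and $0<\varepsilon<1$,*
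$$M_\square(K,d,\varepsilon)=\Theta_d\big(K\varepsilon^{-(d-1)}\big).$$

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for $K\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$\sup_d M(K,d,\varepsilon)=K^{\Theta(1/\varepsilon^2)}.$$

For $d\ge2$, Theorem 1 halves the exponent of $1/\varepsilon$ in [3] and removes the factor $\log n$. Compared with [4, 5], it also makes the dependence on $K$ linear. Theorem 2 improves on these bounds within the hyperrectangles used in [1]. In Theorem 3, the upper bound is due to [8], and our contribution is the lower bound. For $d\le3$, our partitions are smaller than the sampled coresets quoted above. For $d\ge5$, our lower bounds show that no partition can match those coresets as $\varepsilon\to0$.

Section 2 constructs the partitions and Section 3 describes the datasets that give the lower bounds. Section 4 concludes. All proofs are in the Appendix.

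## 2 Construction of the partition

We first treat a set of instances at a single scale. We then divide $D$ into such sets and choose an accuracy for each.

### 2.1 A second-order bound at a single scale

The following result solves Problem 1. It makes no assumption on the distribution of the instances or on the number of centroids.

**Theorem 4.** *Let $S$ be a dataset in a ball of radius $R$, and let $0<\eta\le1$. There is a partition $\mathcal P$ of $S$ with at most $(d+2)(9d/\eta)^{d/2}$ blocks such that, for every finite $C$,*
$$V_{\mathcal P}\le\eta|S|R^2,\qquad G_{\mathcal P}(C)\le2\eta|S|R\cdot\operatorname{diam}C(S).$$

The idea is to approximate a potential of the dataset rather than the dataset itself. By optimal transport [13, 14], $S$ is the image of the uniform measure on a ball under the gradient of a convex function. As in the polytope approximations of Dudley [15] and Bronshteyn and Ivanov [16], this function is within $\delta$ of a maximum of $O_d(\delta^{-d/2})$ affine functions. Their cells give the blocks. Since $x\mapsto c_x$ is a monotone map, an integration by parts bounds the misassignment error by $O_d(\delta)$, rather than $O_d(\sqrt\delta)$.

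Related inequalities, with the identity in place of $x\mapsto c_x$, appear in the stability theory of optimal transport [17]. A link between polyhedral approximation and Wasserstein quantization is studied in [18]. The argument also recalls the use of Minkowski's existence theorem in the study of projection bodies [19].

For boxes, we use adaptive splitting in the style of Birman and Solomyak [20]. A **dyadic cube** is a set $2^j(z+[0,1)^d)$ with $j\in\mathbb Z$ and $z\in\mathbb Z^d$. From now on, $l_Q$ denotes the *side* of a cube $Q$.

**Theorem 5.** *Let $d\ge3$, let $S$ be a dataset in a dyadic cube $W$, and let $0<\eta\le1$. Then $W$ can be divided into $O_d(\eta^{1-d})$ dyadic cubes so that the induced partition $\mathcal P$ of $S$ satisfies, for every finite $C$,*
$$G_{\mathcal P}(C)\le O_d(\eta)\,|S|\,l_W\operatorname{diam}C(S).$$

These two results give the sharp form of the guarantee in [1].

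**Corollary 1.** *Let $l$ be the diagonal of the bounding box of $D$, and let $m\ge1$. There is a partition with at most $m$ blocks such that, for every finite $C$ inside this box,*
$$|E^D(C)-E^{\mathcal P}(C)|\le O_d(m^{-2/d})\,nl^2.$$
*For $d\ge3$, there is a box partition with at most $m$ blocks and error $O_d(m^{-1/(d-1)})\,nl^2$. Neither exponent can be improved.*

### 2.2 Initial partition

If $OPT=0$, the dataset has at most $K$ distinct points. They can be separated by $K$ boxes, and then $G_{\mathcal P}=0$. We therefore assume $OPT>0$.

Fix an optimal set of centroids $A$, and let $h(x)=\operatorname{dist}(x,A)$. For each nonempty cluster $D_a$, $a\in A$, put
$$n_a=|D_a|,\qquad \sigma_a^2=\frac1{n_a}\sum_{x\in D_a}h(x)^2.$$

The maximal dyadic cubes $W$ with $\operatorname{dist}(W,A)\ge l_W$ tile $\mathbb R^d\setminus A$. This is the Whitney decomposition. The parent of such a cube is at distance less than $2l_W$ from $A$, so
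$$l_W\le h(x)\le4\sqrt d\,l_W\qquad(x\in W).\tag{3}$$
Let $\mathcal W$ be the family of these cubes that meet $D$, and let $n_W=|D\cap W|$.

**Definition 2.** The **importance** of $W\in\mathcal W$ is
$$\theta_W=\max\Big\{\min\Big\{1,\frac{Kn_Wl_W^2}{OPT}\Big\},\ \max_{a:\,D_a\cap W\ne\emptyset}\min\Big\{\frac{l_W}{\sigma_a},\frac{\sigma_a}{l_W}\Big\}\Big\}\in(0,1].$$
The cube is **heavy** if $\theta_W\ge\varepsilon$, and **light** otherwise.

The first term in $\theta_W$ protects against centroids placed near $W$. The second protects against centroids that are all far from $W$.

The number of light cubes is not bounded in terms of $K$ and $\varepsilon$, so they must be merged. For $\lambda\ge1$, write $Q^\lambda=\{y:\operatorname{dist}(y,Q)\le\lambda l_Q\}$. The merging is guided by the family
$$\mathcal F=\big\{Q\text{ dyadic}:\operatorname{diam}(A\cap Q^{8\sqrt d})\ge l_Q\big\}.$$

### 2.3 Construction of the thinner partition

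> **Algorithm 1.**
> **Input:** $D$, $K$, $\varepsilon$ and $A$. **Output:** a partition $\mathcal P$ of $D$.
>
> *Step 1.* Compute $\mathcal W$, $\mathcal F$ and the importances.
>
> *Step 2.* For each heavy cube $W$, partition $D\cap W$ by Theorem 4 (or Theorem 5) with $\eta=\varepsilon/\theta_W$.
>
> *Step 3.* Put two of the remaining instances in the same block if they lie in exactly the same cubes of $\mathcal F$.

The next result solves Problem 2. After dividing $\varepsilon$ by a constant depending on $d$, it gives the upper bounds in Theorems 1 and 2.

**Theorem 6.** *The output of Algorithm 1 satisfies $G_{\mathcal P}(C)\le O_d(\varepsilon)E^D(C)$ whenever $|C|\le K$. If Step 2 uses Theorem 4, it has $O_d(K\varepsilon^{-\max\{1,d/2\}})$ blocks. If $d\ge3$ and Step 2 uses Theorem 5, it is refined by a box partition with $O_d(K\varepsilon^{1-d})$ boxes.*

### 2.4 Additional remarks

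#### 2.4.1 Weighted Lloyd iterations

Let $\mathcal P$ be $(K,\varepsilon)$-well assigned, and let $C'$ be obtained from $C$ by any number of weighted Lloyd iterations. Then
$$E^D(C')\le E^{\mathcal P}(C')+V_{\mathcal P}\le E^{\mathcal P}(C)+V_{\mathcal P}\le(1+\varepsilon)E^D(C).$$
This is an approximate form of the monotonicity property in [1], and it needs no hypothesis on $C$ or $C'$. Likewise, an $\alpha$ factor approximation of the weighted problem yields a clustering of $D$ of cost at most $\alpha(1+\varepsilon)OPT$.

#### 2.4.2 The offset

The constant $V_{\mathcal P}$ can be dropped at a logarithmic price.

**Corollary 2.** *For $0<\varepsilon<1$, every dataset has a partition with $O_d(K\varepsilon^{-d/2}\log 2n)$ blocks such that $|E^D(C)-E^{\mathcal P}(C)|\le\varepsilon E^D(C)$ whenever $|C|\le K$. For $\varepsilon<1/32$, some datasets on the line require $\Omega(\log n)$ blocks for this guarantee.*

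## 3 Hard datasets

We now turn to Problem 3. In fixed dimension, we use three datasets that are hard for two centroids. The second is adapted from the multiscale example of [12].

**Theorem 7.** *For each dataset $D_0$ below, put $n_0=|D_0|$. There is a bounded family $\mathcal C_0$ of pairs of centroids with the following properties. Every $C\in\mathcal C_0$ has $E^{D_0}(C)\le\beta$. Every partition of the stated type with at most $m_0$ blocks has $G_{\mathcal P}(C)\ge\gamma$ for some $C\in\mathcal C_0$.*

| | Dataset $D_0$ | Partitions | $m_0$ | $\beta$ | $\gamma$ |
|---|---|---|---|---|---|
| (a) | $\{1,\dots,q\}^d$, $q\ge2$ | all | $\lfloor n_0/2\rfloor$ | $(d+1)q^2n_0$ | $n_0/(4d)$ |
| (b) | $2^j\in\mathbb R$ repeated $4^{L-j}$ times, $1\le j\le L$, $L\ge2$ | all | $\lfloor L/2\rfloor$ | $L4^L$ | $4^L/16$ |
| (c) | $\{x\in\{-q,\dots,q\}^d:\sum_ix_i\in\{0,1\}\}$, $d\ge2$, $q\ge1$ | box | $\lfloor n_0/2\rfloor$ | $4dq^2n_0$ | $qn_0/(2d+2)$ |

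Taking $\lfloor K/2\rfloor$ distant copies of these datasets gives the lower bounds in Theorems 1 and 2. For Theorem 3, we use the vertices of a cube of dimension $\Theta(\varepsilon^{-2}\log K)$. An entropy estimate, of the kind used for microaggregation in [21], shows that the centers of mass of any small partition are, on average, much shorter than the instances. Random centroids detect this.

## 4 Conclusions

We have determined how many blocks a partition based approximation of the $K$-means error needs. In fixed dimension $d\ge2$, the exponent of $1/\varepsilon$ is $d/2$. For $d\ge3$, restricting the blocks to hyperrectangles raises it to $d-1$, whatever rule is used to choose them. In unrestricted dimension, $K^{\Theta(1/\varepsilon^2)}$ blocks are needed.

Our results concern size. We have not analyzed the running time of the constructions or tested them on data. The dependence of the constants on $d$, and the exact order of $M_\square$ in the plane, are left for future work.

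## Appendix

We use the following inequality throughout. For all $x,y\in\mathbb R^d$,
$$0\le\|x-c_y\|^2-\|x-c_x\|^2\le2\langle x-y,\,c_x-c_y\rangle.\tag{4}$$
The right-hand side is the middle term plus $\|y-c_x\|^2-\|y-c_y\|^2\ge0$.

The first result is the integration by parts behind Theorem 4. Let $\Omega$ be the closed unit ball and $\rho$ the uniform probability measure on it.

**Lemma A.1.** *Let $X\subset\mathbb R^d$ be finite. Let $g:X\to\mathbb R^d$ satisfy $\|g\|\le\Lambda$ and $\langle g(x)-g(y),x-y\rangle\ge0$ for all $x,y\in X$. Let $\varphi$ and $\psi$ be maxima of finitely many affine functions with slopes in $X$, and suppose that $0\le\varphi-\psi\le\delta$ on $\Omega$. Then*
$$\int_\Omega\langle g(\nabla\varphi)-g(\nabla\psi),\nabla\varphi-\nabla\psi\rangle\,d\rho\le d\Lambda\delta.$$

*Proof.* Let $w\ge0$ be Lipschitz on $\Omega$. Apply the divergence theorem to $w\,g(x)$ on each convex cell of $\Omega$ where $\nabla\varphi=x$. On an interior facet $F$ shared with the cell of slope $y$, the outer normal is $(y-x)/\|y-x\|$. The two cells together therefore contribute
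$$\frac{\langle g(x)-g(y),\,y-x\rangle}{\|y-x\|}\int_Fw\le0.$$
Only the terms on $\partial\Omega$ can be positive, so
$$\int_\Omega\langle g(\nabla\varphi),\nabla w\rangle\,du\le\Lambda\int_{\partial\Omega}w.$$
The same holds for $\psi$. Use the inequality for $\varphi$ with $w=\varphi-\psi$, and the one for $\psi$ with $w=\delta-(\varphi-\psi)$. Adding them gives the bound $\Lambda\delta|\partial\Omega|$. Finally, divide by $|\Omega|=|\partial\Omega|/d$. ∎

**Proof of Theorem 4.** By translating and scaling, assume that $S\subset\Omega$ and $R=1$. Let $X$ be the set of distinct points of $S$, and let $p_x$ be the fraction of instances equal to $x$.

*The potential.* We use the semi-discrete form of Brenier's theorem [13, 14]. It states that there are affine functions $\ell_x(u)=\langle x,u\rangle-b_x$, $x\in X$, whose maximum $\varphi$ has cells
$$U_x=\{u\in\Omega:\ell_x(u)=\varphi(u)\}\quad\text{with}\quad\rho(U_x)=p_x.$$

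*Its approximation.* Put $t=2\sqrt{\eta/d}$. In the set $\{x+u:x\in X,\ u\in U_x\}\subset2\Omega$, choose a maximal $t$-separated subset $\{y_i+u_i\}_{i=1}^N$, where $u_i\in U_{y_i}$. Comparing volumes gives
$$N\le(1+4/t)^d\le(9d/\eta)^{d/2}.$$
Let $Y=\{y_1,\dots,y_N\}$ and $\psi=\max_{y\in Y}\ell_y\le\varphi$. Given $u\in U_x$, choose $i$ with $\|x+u-y_i-u_i\|\le t$. Since $\ell_{y_i}(u_i)\ge\ell_x(u_i)$,
$$\varphi(u)-\psi(u)\le\ell_x(u)-\ell_{y_i}(u)+\ell_{y_i}(u_i)-\ell_x(u_i)=\langle x-y_i,u-u_i\rangle\le\frac{t^2}4=\frac\eta d.$$
Here we used $\langle v,v'\rangle\le\|v+v'\|^2/4$.

*A fractional partition.* For an instance $x\in S$ and $y\in Y$, set
$$\pi_{xy}=\rho(U_x\cap\{\nabla\psi=y\})/p_x,$$
so that $\sum_y\pi_{xy}=1$. For every $g$ as in Lemma A.1, we obtain
$$\sum_{x\in S}\sum_{y\in Y}\pi_{xy}\langle g(x)-g(y),x-y\rangle\le\eta\Lambda|S|.$$
One admissible choice is $g(x)=x$, with $\Lambda=1$. By (4), another is $g(x)=c_x-c_0$ for a fixed $c_0\in C(S)$, with $\Lambda=\operatorname{diam}C(S)$. Using (4) again, we get, for every $C$,
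$$\begin{aligned}\sum_{x,y}\pi_{xy}\|x-y\|^2&\le\eta|S|,\\ \sum_{x,y}\pi_{xy}\big(\|x-c_y\|^2-\|x-c_x\|^2\big)&\le2\eta|S|\operatorname{diam}C(S).\end{aligned}\tag{5}$$

*Rounding.* After expanding the squares, the left-hand sides of (5) depend on $\pi$ only through the quantities $\sum_y\pi_{xy}$, $\sum_x\pi_{xy}$ and $\sum_x\pi_{xy}x$. Fixing these quantities imposes at most $|S|+(d+1)N$ linear equations on $\pi\ge0$.

Replace $\pi$ by a vertex of the resulting polytope. Then (5) still holds for every $C$, and at most $|S|+(d+1)N$ entries are nonzero. Hence at most $(d+1)N$ instances have more than one nonzero entry. Make each of these a singleton block, and group the others into the blocks $P_y=\{x:\pi_{xy}=1\}$. There are at most $(d+2)N$ blocks.

Singletons contribute nothing to $V_{\mathcal P}$ or $G_{\mathcal P}$. For $P_y$, we bound the two contributions using the points $y$ and $c_y$, respectively. All the terms in (5) are nonnegative, so the theorem follows. ∎

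For boxes, we use the fact that second differences of a Lipschitz function telescope along the rows of a grid.

**Proof of Theorem 5.** Assume that $l_W=1$. Starting from $W$, split a cube of side $s$ into its $2^d$ children whenever $s>\eta$ and it contains more than $\eta^{3/2}s^{d-5/2}|S|$ instances. At most $\eta^{-3/2}s^{5/2-d}$ cubes of side $s$ are split. As $d\ge3$, the sum over dyadic $s>\eta$ is $O(\eta^{1-d})$.

Replacing $C$ by $C(S)$ can only increase $G_{\mathcal P}(C)$, so assume that $C=C(S)$. Put $\Lambda=\operatorname{diam}C$ and fix $c_0\in C$. The function
$$f(x)=\max_{c\in C}\big(\|x-c_0\|^2-\|x-c\|^2\big)$$
is convex and $2\Lambda$-Lipschitz. For a cube $Q$ of side $s$ and center $z$, let
$$g_Q(x)=\|x-c_z\|^2-\|x-c_x\|^2,\qquad\omega(Q)=\sup_Qg_Q.$$
The block $S\cap Q$ contributes at most $|S\cap Q|\,\omega(Q)$ to $G_{\mathcal P}(C)$. By (4), $\omega(Q)\le\sqrt d\,s\Lambda$. Thus the final cubes with $s\le\eta$ contribute at most $\sqrt d\,\eta\Lambda|S|$ in total.

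The function $g_Q$ is nonnegative, vanishes at $z$, and differs from $f$ by an affine function. The cube $Q$ lies in the convex hull of the points $z\pm ds\,e_i$, where $e_1,\dots,e_d$ is the standard basis. Hence
$$\omega(Q)\le\sum_{i=1}^d\big(f(z+ds\,e_i)+f(z-ds\,e_i)-2f(z)\big).$$
Sum the $i$-th term over a row of cubes of side $s$ parallel to $e_i$. It telescopes to at most $2d$ first differences, each of absolute value at most $2\Lambda ds$. There are $s^{1-d}$ rows in each direction, so
$$\sum_{Q\subseteq W,\ l_Q=s}\omega(Q)\le4d^3\Lambda s^{2-d}.$$
By the splitting rule, the final cubes of side $s>\eta$ contribute at most $4d^3\Lambda|S|\eta^{3/2}s^{-1/2}$. The sum over dyadic $s>\eta$ is $O_d(\eta)\Lambda|S|$. ∎

The linear dependence on $K$ comes from the next packing estimate, which is of a standard type. We include its proof for completeness. The empty set has diameter zero.

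**Lemma A.2.** *For every finite $F\subset\mathbb R^d$ and $\lambda\ge1$,*
$$\sum_{Q\text{ dyadic}}\frac{\operatorname{diam}(F\cap Q^\lambda)}{l_Q}=O_{d,\lambda}(|F|).$$

*Proof.* Order $F$ as $f_1,f_2,\dots$, always choosing the point farthest from those already chosen. Let $r_j$ be this distance, with $r_1=\infty$.

Suppose that $t=\operatorname{diam}(F\cap Q^\lambda)>0$. Every point of $F$ is within $t/3$ of the initial segment $\{f_j:r_j>t/3\}$. Applying this to a diametral pair gives distinct points $f_i,f_j$ of the segment, with $i<j$, such that
$$t/3<r_j\le\|f_i-f_j\|\le5t/3,\qquad\operatorname{dist}(f_j,Q)\le\lambda l_Q+t/3.$$
Charge $Q$ to $j$. Since $t\le(2\lambda+\sqrt d)l_Q$, both $r_j$ and $\operatorname{dist}(f_j,Q)$ are $O_{d,\lambda}(l_Q)$. Thus each $j\ge2$ is charged by $O_{d,\lambda}(1)$ cubes of each side. Each of them contributes at most $3r_j/l_Q=O_{d,\lambda}(1)$. Summing the geometric series over the sides gives $O_{d,\lambda}(1)$ for each $j$. ∎

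We next check that the blocks formed in Step 3 stay close to a single point of $A$.

**Lemma A.3.** *We have $|\mathcal F|=O_d(K)$. For every block $P$ formed in Step 3, there is $a\in A$ such that $\|x-a\|\le9\sqrt d\,h(x)$ for all $x\in P$.*

*Proof.* The first claim is Lemma A.2 with $F=A$.

Let $x,y\in P$, and suppose that $t=\|x-y\|>8\sqrt d\max\{h(x),h(y)\}$. Take the dyadic cube $Q\ni x$ with $t/(4\sqrt d)<l_Q\le t/(2\sqrt d)$. It does not contain $y$. The points of $A$ nearest to $x$ and to $y$ are at least $3t/4\ge l_Q$ apart. Both are within $9t/8\le8\sqrt d\,l_Q$ of $x$. So $Q\in\mathcal F$, which contradicts the definition of $P$.

Therefore $\|x-y\|\le8\sqrt d\max\{h(x),h(y)\}$ on $P$. Let $y$ minimize $h$ over $P$, and take for $a$ the point of $A$ nearest to $y$. ∎

**Proof of Theorem 6.** *Size.* By (3), $\sum_Wn_Wl_W^2\le OPT$. Also by (3), each cluster $D_a$ meets $O_d(1)$ cubes of $\mathcal W$ of any given side. The sum of $\min\{s/\sigma_a,\sigma_a/s\}$ over dyadic $s$ is at most $4$. Consequently,
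$$\sum_{W\in\mathcal W}\theta_W=O_d(K).$$
Let $p=\max\{1,d/2\}$ if Theorem 4 is used, and $p=d-1$ if Theorem 5 is used. Since $p\ge1$ and $\theta_W\le1$, Step 2 produces at most
$$O_d(1)\sum_{W\text{ heavy}}(\theta_W/\varepsilon)^p=O_d(K\varepsilon^{-p})$$
blocks. Dyadic cubes are nested or disjoint, so Step 3 produces at most $|\mathcal F|+1=O_d(K)$ blocks.

*Error of each cube.* Fix $C$ with $|C|\le K$. For $W\in\mathcal W$, put $r_W=\operatorname{dist}(W,C)$ and
$$C_W=\{c\in C:\operatorname{dist}(c,W)\le r_W+73d\,l_W\},\qquad\Lambda_W=\operatorname{diam}C_W.$$
Every $x\in W$ has $\|x-c_x\|\le r_W+\sqrt d\,l_W$, and hence $c_x\in C_W$. By Theorem 4 or 5, a heavy cube contributes at most $O_d(\varepsilon/\theta_W)\,n_Wl_W\Lambda_W$ to $G_{\mathcal P}(C)$.

Now let $P$ be a block from Step 3, and let $a$ be given by Lemma A.3. Sending all of $P$ to $c_a$ and using (4), we see that $P$ contributes at most
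$$\sum_{x\in P}2\|x-a\|\,\|c_x-c_a\|.$$
If $h(x)=0$, then $x=a$ and the term vanishes. Otherwise, $x$ lies in a light cube $W$, and $\|x-a\|\le36d\,l_W$ by (3). Moreover,
$$\|x-c_a\|\le\|x-a\|+\|a-c_x\|\le2\|x-a\|+\|x-c_x\|\le r_W+73d\,l_W.$$
So $c_a\in C_W$, and the term is at most $72d\,l_W\Lambda_W$. Light cubes have $\varepsilon/\theta_W>1$. Altogether,
$$G_{\mathcal P}(C)\le O_d(\varepsilon)\sum_{W\in\mathcal W}\frac{n_Wl_W\Lambda_W}{\theta_W}.\tag{6}$$
It remains to show that this sum is $O_d(E^D(C))$.

*Cubes with $r_W\le8\sqrt d\,l_W$.* Here $C_W\subseteq W^{81d}$, and in particular $\Lambda_W=O_d(l_W)$. By the first term in Definition 2,
$$n_Wl_W^2/\theta_W\le n_Wl_W^2+OPT/K.$$
By Lemma A.2 with $F=C$, these cubes contribute at most
$$O_d(1)\sum_Wn_Wl_W^2+\frac{OPT}K\sum_W\frac{\operatorname{diam}(C\cap W^{81d})}{l_W}=O_d(OPT).$$

*Cubes with $r_W>8\sqrt d\,l_W$.* Here $\Lambda_W=O_d(r_W)$. Let $x\in D_a\cap W$. By (3),
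$$r_W\le h(x)+\|a-c_a\|\le r_W/2+\|a-c_a\|,$$
so $r_W\le2\|a-c_a\|$. By the second term in Definition 2,
$$l_W/\theta_W\le h(x)^2/\sigma_a+\sigma_a.$$
The sum of the right-hand side over $x\in D_a$ is $2n_a\sigma_a$. These cubes thus contribute at most $O_d(1)\sum_an_a\sigma_a\|a-c_a\|$.

For $x\in D_a$, we have $\|a-c_a\|\le h(x)+\|x-c_x\|$. Hence
$$\sum_an_a\|a-c_a\|^2\le2\,OPT+2E^D(C)\le4E^D(C).$$
Since $\sum_an_a\sigma_a^2=OPT$, the Cauchy–Schwarz inequality gives $\sum_an_a\sigma_a\|a-c_a\|\le2E^D(C)$. Together with (6), this proves the error bound.

*Boxes.* We may translate $D$ at the outset so that it lies in one dyadic cube $Q_0$. Let $\mathcal H$ consist of $Q_0$ and of the cubes inside $Q_0$ that belong to $\mathcal F$ or are produced in Step 2. Two instances lying in the same members of $\mathcal H$ belong to the same block of $\mathcal P$.

Close $\mathcal H$ under taking smallest common dyadic ancestors, which at most doubles its size. The maximal members strictly inside any given member now lie in distinct children of it. Whenever there are at least two, add all $2^d$ children. The resulting family cuts $Q_0$ into $O_d(|\mathcal H|)$ regions, each a cube or a cube minus a subcube.

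Each region is a disjoint union of at most $2d$ boxes. Intersecting them with the bounding box of $D$ gives a box partition thinner than $\mathcal P$, with $O_d(K\varepsilon^{1-d})$ boxes. ∎

We now move to the lower bounds. In the first two datasets, averaging the misassignment error over the position of a cluster boundary recovers the variance.

**Proof of Theorem 7.** (a) The open balls of radius $1/2$ around the instances are disjoint. At least half of them contain no center of mass, so $V_{\mathcal P}\ge n_0/8$.

Take the pairs $C_{i,t}=\{(t-q)e_i,(t+q)e_i\}$, with $1\le i\le d$ and $0\le t\le q$. The squared distance from $x$ to this pair is $\|x-te_i\|^2+q^2-2q|x_i-t|$. This gives the value of $\beta$, and also
$$G_{\mathcal P}(C_{i,t})=2q\sum_P\Big(\sum_{x\in P}|x_i-t|-|P|\,|\overline P_i-t|\Big).$$
For $s\in[0,q]$, we have $\int_0^q|s-t|\,dt=s^2-qs+q^2/2$. The average of $G_{\mathcal P}(C_{i,t})$ over $t$ and $i$ is therefore $2V_{\mathcal P}/d\ge n_0/(4d)$.

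(b) The intervals $(\frac34 2^j,\frac54 2^j)$ are disjoint, and at least $L/2$ of them contain no center of mass. Each of these contributes at least $4^L/16$ to the variance, so $V_{\mathcal P}\ge L4^L/32$.

Take $C_t=\{0,2t\}$, with $1\le t\le2^L$. The squared distance from $x$ to $C_t$ is $x^2-4t(x-t)_+$, so the error is at most $L4^L$. For $s\in[1,2^L]$, we have $\int_1^{2^L}(s-t)_+\,dt=(s-1)^2/2$. It follows that
$$\int_1^{2^L}G_{\mathcal P}(C_t)\,\frac{dt}t=2V_{\mathcal P}.$$
As $\int_1^{2^L}dt/t\le L$, some $t$ has $G_{\mathcal P}(C_t)\ge4^L/16$.

(c) Use the single pair $c_\pm=(\frac1{2d}\pm\frac q2)(1,\dots,1)$. It lies in $[-q,q]^d$, which gives $\beta$. We have
$$\|x-c_-\|^2-\|x-c_+\|^2=2q\Big(\sum_ix_i-\frac12\Big)=\pm q.$$
Hence a block with $N_0$ instances of coordinate sum $0$ and $N_1$ instances of sum $1$ contributes $q\min\{N_0,N_1\}$.

The lattice points of $[-q,q]^d$ in the box of this block form a product of integer intervals. If $N_0\ge2$, no point of sum $0$ is the top corner of this product, since that corner is the only point with its sum. Each point $x$ of sum $0$ then has a neighbor $x+e_i$ in the block, and each such neighbor arises at most $d$ times. So $N_1\ge N_0/d$. Symmetrically, $N_1\ge2$ implies $N_0\ge N_1/d$.

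Thus every block with $|P|\ge2$ has $\min\{N_0,N_1\}\ge|P|/(d+1)$. These blocks contain at least $n_0/2$ instances, which gives $\gamma$. ∎

**Proof of Theorems 1 and 2.** The upper bounds follow from Theorem 6.

For the lower bounds, let $D$ consist of $k=\lfloor K/2\rfloor$ very distant translates of a dataset $D_0$ from Theorem 7. Consider the sets $C$ formed by one translated pair of $\mathcal C_0$ for each copy. They all satisfy $E^D(C)\le k\beta$.

Let $\mathcal P$ be a $(K,\varepsilon)$-well assigned partition of the relevant type. If a block met two copies, one of its instances would be sent to a centroid of another copy. For a large enough separation, this would give $G_{\mathcal P}(C)>k\beta$. So each block lies in one copy, and $G_{\mathcal P}(C)$ is the sum of the misassignment errors of the copies.

If $|\mathcal P|\le km_0/2$, at least half of the copies have at most $m_0$ blocks. Choosing a bad pair for each of them gives $G_{\mathcal P}(C)\ge k\gamma/2$. Therefore
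$$\varepsilon<\frac\gamma{2\beta}\quad\Longrightarrow\quad|\mathcal P|>\frac{km_0}2.$$
For $\varepsilon$ below a constant depending on $d$, we choose the parameters as follows.

- In (a), take $q=\Theta_d(\varepsilon^{-1/2})$. This gives $\Omega_d(K\varepsilon^{-d/2})$ blocks.
- In (b), take $L=\Theta(1/\varepsilon)$. This gives $\Omega(K/\varepsilon)$ blocks for $d=1$.
- In (c), take $q=\Theta_d(1/\varepsilon)$. Any integers $x_1,\dots,x_{d-1}\in[-q/d,q/d]$ extend to an instance, so $n_0\ge(q/d)^{d-1}$. This gives $\Omega_d(K\varepsilon^{1-d})$ boxes.

For larger $\varepsilon$, it suffices to note that $K$ distinct instances need $K$ blocks, by taking $C=D$. ∎

The two corollaries follow from the same estimates. In both, we use that $|E^D(C)-E^{\mathcal P}(C)|\le\max\{V_{\mathcal P},G_{\mathcal P}(C)\}$, by (1).

**Proof of Corollary 1.** If $m$ is below a constant depending on $d$, one block suffices. Otherwise, apply Theorem 4 with $R=l/2$ and $\eta=\Theta_d(m^{-2/d})$.

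For boxes, translate and rescale so that $D$ lies in a dyadic cube of side $2l$. Apply Theorem 5 with $\eta=\Theta_d(m^{-1/(d-1)})$. Then split further until all sides are at most $\sqrt\eta\,l$. This adds $O_d(\eta^{-d/2})=O_d(\eta^{1-d})$ cubes and makes $V_{\mathcal P}=O_d(\eta)nl^2$.

Conversely, suppose that the error is at most $\delta$ for all $C$ in the bounding box. A single centroid gives $V_{\mathcal P}\le\delta$, and then (1) gives $G_{\mathcal P}(C)\le2\delta$. Dataset (a), with $q=\Theta_d(m^{1/d})$, has $V_{\mathcal P}=\Omega_d(m^{-2/d})nl^2$. Dataset (c), with $q=\Theta_d(m^{1/(d-1)})$, has $G_{\mathcal P}(C)=\Omega_d(m^{-1/(d-1)})nl^2$ for box partitions. ∎

**Proof of Corollary 2.** As in [3], divide each $D_a$ into the ball of radius $\sigma_a$ around $a$ and rings of outer radii $2^j\sigma_a$. Since $h(x)\le\sqrt n\,\sigma_a$ on $D_a$, there are $O(K\log2n)$ nonempty sets $S$. Their radii $R_S$ satisfy $\sum_S|S|R_S^2\le5\,OPT$.

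Apply Theorem 4 to each $S$. For every $x\in S$, we have $\operatorname{diam}C(S)\le2\|x-c_x\|+8R_S$. Hence $S$ contributes at most $2\eta(E^S(C)+9|S|R_S^2)$ to the misassignment error. In total, $G_{\mathcal P}(C)\le92\eta E^D(C)$ and $V_{\mathcal P}\le5\eta\,OPT$. Take $\eta=\varepsilon/92$.

For the last claim, use dataset (b), which has $n\le4^L$, and $C=\{0\}$. With at most $L/2$ blocks,
$$E^D(C)-E^{\mathcal P}(C)=V_{\mathcal P}\ge E^D(C)/32.\qquad∎$$

We finish with the case of unrestricted dimension.

**Proof of Theorem 3.** *Lower bound.* Let $D=\{-1,1\}^d$, with $d\ge\ln K$, and let $\mathcal P$ have at most $e^{d/8}$ blocks. Put $p_P=|P|/n$. By Jensen's inequality and $\cosh s\le e^{s^2/2}$,
$$e^{\|\overline P\|^2}\le\frac1{|P|}\sum_{x\in P}e^{\langle x,\overline P\rangle}\le\frac1{p_P}\,e^{\|\overline P\|^2/2}.$$
Thus $\sum_Pp_P\|\overline P\|^2\le2\sum_Pp_P\ln(1/p_P)\le d/4$, and so $\sum_Pp_P\|\overline P\|\le\sqrt d/2$.

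Let $v_1,\dots,v_k$ be independent uniform unit vectors, with $k=\lfloor K/2\rfloor$. Take $C=\{\pm\sqrt d\,v_j\}_{j\le k}$, and set $\kappa=\mathbb E\max_j|\langle v_j,e_1\rangle|$. We always have $E^D(C)\le2dn$. All the centroids have the same norm, so
$$G_{\mathcal P}(C)=2\sum_P\Big(\sum_{x\in P}\max_{c\in C}\langle x,c\rangle-|P|\max_{c\in C}\langle\overline P,c\rangle\Big).$$
By rotational invariance,
$$\mathbb E\,G_{\mathcal P}(C)=2\sqrt d\,\kappa n\Big(\sqrt d-\sum_Pp_P\|\overline P\|\Big)\ge\kappa dn.$$
Hence $\mathcal P$ is not $(K,\varepsilon)$-well assigned when $\varepsilon<\kappa/2$.

To bound $\kappa$, realize each $v_j$ as a normalized standard Gaussian vector. For an absolute constant $0<\alpha\le1$, the largest absolute first coordinate among these $k$ Gaussian vectors is at least $\alpha\sqrt{\ln K}$ with probability at least $1/2$. Independently, the other coordinates of the vector attaining it have squared norm at most $2d$ with probability at least $1/2$, by Markov's inequality. Since $d\ge\ln K$,
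$$\kappa\ge\frac\alpha4\sqrt{\frac{\ln K}{3d}}.$$
For $\varepsilon\le\varepsilon_0$, we can choose $d=\Theta(\varepsilon^{-2}\ln K)$ with $d\ge\ln K$ and $\kappa>2\varepsilon$. Then $M(K,d,\varepsilon)>e^{d/8}=K^{\Omega(1/\varepsilon^2)}$.

*Upper bound.* We recall the argument of [7, 8] in our notation. Start from an optimal clustering, so that $V_{\mathcal P}\le OPT$. Suppose that $G_{\mathcal P}(C)>\varepsilon E^D(C)$ for some $C$ with $|C|\le K$. Split every block according to the closest centroid in $C$, obtaining $\mathcal P'$.

Let $\bar x$ and $\bar x'$ be the centers of mass of the blocks of $x$ in $\mathcal P$ and in $\mathcal P'$. By (4), and since deviations from a center of mass sum to zero,
$$G_{\mathcal P}(C)\le2\sum_x\langle x-\bar x,c_x-c_{\bar x}\rangle=2\sum_x\langle\bar x'-\bar x,c_x-\bar x\rangle.$$
Now $\sum_x\|\bar x'-\bar x\|^2=V_{\mathcal P}-V_{\mathcal P'}$, and $\sum_x\|c_x-\bar x\|^2\le2E^D(C)+2V_{\mathcal P}\le4E^D(C)$. Therefore
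$$G_{\mathcal P}(C)\le4\sqrt{(V_{\mathcal P}-V_{\mathcal P'})\,E^D(C)}.$$
The variance thus drops by more than $\varepsilon^2OPT/16$. The process stops after at most $16/\varepsilon^2$ steps, with at most $K^{1+16/\varepsilon^2}$ blocks. ∎
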